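# The optimal worst-case rate of a two-step proximal gradient algorithm with double inertia and arbitrary nonnegative step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The forward-backward algorithm of Kesornprom, Inkrong, Witthayarat and Cholamjiak makes a double inertial extrapolation and then takes two proximal gradient steps with the same step size. We ask how fast it becomes if its linesearch is replaced by the best possible nonnegative step sizes. Consider convex problems whose smooth part has an $L$-Lipschitz gradient, with initial distance $R$ to a solution, and nonnegative inertial parameters with $\theta_n+\alpha_n\le\vartheta\le1$. We prove that the optimal worst-case objective error after $N$ iterations, over all dimensions, has order $LR^2\max\{(1-\vartheta)/N,\,1/N^2\}$. A constant step size with suitable inertia attains this order. For given $N$ and $\vartheta$, one function gives the lower bound for all admissible parameter sequences at once, so the bound covers every linesearch. For summable nonnegative inertial parameters the optimal order is $1/N$, with a constant depending on their sum. Thus using each step size twice removes the acceleration that long steps give to the ordinary forward-backward method.

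**Keywords:** forward-backward algorithm; inertial extrapolation; linesearch; long steps; lower complexity bound

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\min_{u\in\mathcal H}F(u):=f(u)+g(u),\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. We assume that the minimum $F^*$ is attained. The forward-backward (FB) method iterates the operators

$$J_\beta=(I+\beta\partial g)^{-1}(I-\beta\nabla f).$$

With $\beta=1/L$, its objective error after $N$ steps is $O(1/N)$. Inertial extrapolation improves this to $O(1/N^2)$ [3].

Bello Cruz and Nghia [4] chose $\beta$ by a linesearch that does not use $L$. Kankam et al. [9] proposed a linesearch that selects one step size for two consecutive FB steps. Kesornprom et al. [10] added two inertial terms and obtained

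$$\begin{cases}z_n=u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2}),\\ w_n=J_{\beta_n}z_n,\\ u_{n+1}=J_{\beta_n}w_n.\end{cases}\tag{1.2}$$

Here $\beta_n$ is the first of the numbers $\delta,\delta\sigma,\delta\sigma^2,\dots$ for which

$$\beta_n\max\{\|\nabla f(u_{n+1})-\nabla f(w_n)\|,\|\nabla f(z_n)-\nabla f(w_n)\|\}\le\gamma(\|u_{n+1}-w_n\|+\|z_n-w_n\|),\tag{1.3}$$

with $\delta>0$, $0<\sigma<1$ and $0<\gamma<1/4$. They proved weak convergence when $\theta_n,\alpha_n\ge0$ are summable and $\liminf\beta_n>0$.

Step sizes are a second source of acceleration. Without any inertia, the silver step sizes of Altschuler and Parrilo [1] give gradient descent the rate $O(N^{-p})$, where $p=\log_2(1+\sqrt2)\approx1.27$. Bok and Altschuler [5] extended this to the FB method. These schedules contain occasional very long steps. It is therefore natural to ask whether (1.3) is what holds (1.2) back:

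*How fast can (1.2) be if $\beta_n$ may be chosen in any way, even with complete knowledge of the problem?*

The known lower bounds do not settle this. For gradient descent with predetermined steps, the work of Ma and Chen [11], Jung et al. [8], Ye and Liu [15], and Jeong and Hong [7] led to the sharp bound $\Omega(N^{-p})$. Their functions are built for a given schedule, and there is no inertia. Adaptive steps are reported to beat that bound [17]. For (1.2) with inertia and unbounded adaptive steps, the best earlier bound known to us is the classical $\Omega(N^{-2})$ for first-order methods [12].

Our results, for nonnegative parameters and starting points $u_{-1}=u_0=u_1$, are as follows.

- If $\theta_n+\alpha_n\le\vartheta\le1$, the optimal worst-case error has order $LR^2\max\{(1-\vartheta)/N,\,1/N^2\}$, with absolute constants (Theorem 3.7). The lower bound uses $g=0$ and one function, in a dimension depending on $N$, for all parameter sequences. The upper bound uses a constant step size and $\alpha_n=0$. So neither long steps nor the second inertial term improve the optimal order.
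- If $\sum(\theta_n+\alpha_n)\le\Theta$, the optimal order is $LR^2/N$, with a constant depending on $\Theta$ (Theorem 4.1).
- One fixed function on $\ell^2$ gives both lower bounds for every $N$, up to a factor $\log^2(N+1)$ (Theorem 4.2).

The proof builds on the selection of long steps in [8, 11] and on the chain of one-sided Huber functions in [8]. Such a chain turns a long step $\beta$ into an amplification of order $\beta$. Two equal steps therefore give order $\beta^2$. We show that the surplus pays for placing all chains from a countable list into one function, so that the schedule need not be known. We also control the chains under inertia, on all time scales, which gives the sharp dependence on $\vartheta$.

Section 2 collects the tools. Section 3 proves the main theorem, Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

Call a function *normalized* if it is convex, has a $1$-Lipschitz gradient, and attains the minimum value $0$ at the origin. For $0<d\le\infty$, the one-sided Huber function

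$$h_d(t)=\begin{cases}0,&t\le0,\\ t^2/2,&0\le t\le d,\\ dt-d^2/2,&t\ge d\end{cases}$$

is normalized, and $0\le h_d'\le d$.

**Fact 2.1.** ([3], Lemma 2.3; the proof is unchanged in Hilbert space.) *If $0<\beta\le1/L$, $z\in\mathcal H$ and $v\in\operatorname{dom}g$, then*

$$2\beta\,(F(J_\beta z)-F(v))\le\|z-v\|^2-\|J_\beta z-v\|^2.$$

**Lemma 2.2.** *Let $\{f_\xi\}$ be a countable family of normalized functions on Euclidean spaces, with unit vectors $u_1^\xi$ and summable weights $\omega_\xi>0$. Then*

$$f(y)=\sum_\xi\omega_\xi f_\xi\big(y^\xi/\sqrt{\omega_\xi}\big)$$

*is normalized on the Hilbert direct sum. Run (1.2) with $g=0$ on $f$ from $u_{-1}=u_0=u_1=(\sqrt{\omega_\xi}\,u_1^\xi)_\xi$. Then*

$$\|u_1\|^2=\sum_\xi\omega_\xi,\qquad f(u_n)=\sum_\xi\omega_\xi f_\xi(u_n^\xi),$$

*where $\{u_n^\xi\}$ is the run on $f_\xi$ from $u_1^\xi$ with the same numbers $\beta_n,\theta_n,\alpha_n$.*

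*Proof.* Each summand $\varphi$ is normalized. Hence $\|\nabla\varphi(y)\|\le\|y\|$ and

$$0\le\varphi(y+v)-\varphi(y)-\langle\nabla\varphi(y),v\rangle\le\|v\|^2/2.$$

Summing shows that $f$ is finite and differentiable, with a gradient that acts block by block. The assertions follow, since the block $\xi$ of $u_n$ is $\sqrt{\omega_\xi}\,u_n^\xi$ by induction. □

## 3. Algorithm and complexity theorem

We assume that $\theta_n,\alpha_n\ge0$ and that one of the following conditions holds. Each condition comes with two constants $M$ and $\kappa$.

**(A1)** $\theta_n+\alpha_n\le\vartheta\le1$ for all $n$. Put $M=1/(1-\vartheta)\in[1,\infty]$ and $\kappa=5$.

**(A2)** $\sum_n(\theta_n+\alpha_n)\le\Theta<\infty$. Put $M=1$ and $\kappa=e^\Theta$.

We write $\bar t=\min\{t,M\}$ and $\Lambda_N=N\bar N$. Under (A1),

$$\frac1{\Lambda_N}=\max\Big\{\frac{1-\vartheta}{N},\frac1{N^2}\Big\}.$$

Define

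$$p_{n,-1}=0,\quad p_{n,0}=1,\quad p_{n,j}=\theta_{n+j}p_{n,j-1}+\alpha_{n+j}p_{n,j-2},\qquad m_n(G)=\sum_{j=0}^Gp_{n,j}.$$

The number $m_n(G)$ is the factor by which inertia has multiplied the displacement of iteration $n$ after $G$ further iterations. It is at least $1$ and is nondecreasing in $G$.

**Lemma 3.1.** *Under (A1) or (A2), for all $n$ and all integers $1\le G\le H$,*

$$m_n(G)\le\kappa\bar G,\qquad m_n(H)\le\kappa\,\frac{\bar H}{\bar G}\,m_n(G).\tag{3.1}$$

*Proof.* We omit the index $n$ on $p$ and $m$. Under (A2), $p_j\le(\theta_{n+j}+\alpha_{n+j})m(j-1)$. Thus $1\le m(G)\le e^\Theta$, which gives (3.1).

Under (A1), put $q_j=\max\{p_{j-1},p_j\}$. Since $p_{j+1}\le\vartheta q_j$, we have $q_{j+1}\le q_j$ and $q_{j+2}\le\vartheta q_j$. Therefore, for $0\le G\le H$,

$$m(H)-m(G)\le q_G\min\{H,2M\}\le2\bar Hq_G.$$

Taking $G=0$ gives $m(H)\le3\bar H$ for $H\ge1$. For $G\ge1$ we have $Gq_G\le\sum_{j=1}^Gq_j\le2m(G)$. Hence

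$$m(H)\le(1+4\bar H/G)\,m(G)\le5(\bar H/\bar G)\,m(G).\qquad\square$$

**Algorithm 3.2.** *Two-step FB algorithm with free parameters*

**Initialization:** Take $u_{-1}=u_0=u_1\in\mathcal H$.

**Step 1.** Choose $\beta_n,\theta_n,\alpha_n\ge0$ in any way.

**Step 2.** Compute $z_n$, $w_n$ and $u_{n+1}$ by (1.2), with $J_0=I$. Increase $n$ and return to Step 1.

**Remark 3.3.** On a given problem, any rule for Step 1 produces some sequence of numbers. A lower bound valid for all sequences on one problem therefore covers (1.3) with any $\delta,\sigma,\gamma$. It also covers exact linesearches, random rules, and the Cauchy–Barzilai–Borwein strategy [13] of using a steepest descent step size twice.

In the next three lemmas, $g=0$ and $N\ge1$ is fixed. Parameters with index above $N$ do not affect $u_{N+1}$, so we set them to zero. Then $z_{N+1}=u_{N+1}$, and $m_n(G)$ is constant for $G\ge N-n$. Put

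$$T=\sum_{n=1}^N\beta_nm_n(N+1-n).$$

**Lemma 3.4.** *We have*

$$z_n=u_1-\sum_{s<n}\beta_sm_s(n-s)\big(\nabla f(z_s)+\nabla f(w_s)\big).\tag{3.2}$$

*In particular, if $f=h_d$, $u_1=1$, $0<d\le1/4$ and $dT\le1/4$, then $f(u_{N+1})\ge d/4$.*

*Proof.* Let $\Delta_n=u_{n+1}-z_n=-\beta_n(\nabla f(z_n)+\nabla f(w_n))$. The differences $v_n=u_{n+1}-u_n$ satisfy

$$v_n=\theta_nv_{n-1}+\alpha_nv_{n-2}+\Delta_n,\qquad v_0=v_{-1}=0.$$

Hence $v_n=\sum_{s\le n}p_{s,n-s}\Delta_s$. Summing and using $z_n=u_{n+1}-\Delta_n$ gives (3.2). For $f=h_d$ we get $u_{N+1}\ge1-2dT\ge1/2$, so $f(u_{N+1})\ge d/2-d^2/2\ge d/4$. □

This familiar Huber estimate (compare [6]) handles runs with small $T$. For the other runs we construct a countable list of functions.

A *code* is a tuple of integers

$$\xi=(k,b,a_0,\dots,a_k,j_1,\dots,j_k),\qquad k\ge1,\quad b\ge0,\quad j_i\ge1.$$

Put $d_i=2^{a_0+\dots+a_i}$ and $\ell_i=j_i2^bd_{i-1}/8$. On $\mathbb R^{2k+2}$, with standard basis $e_0,\dots,e_{2k+1}$, define

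$$f_\xi(y)=\frac14\sum_{i=0}^kh_{d_i}(y_{2i}-y_{2i+1})+\frac14\sum_{i=1}^kh_\infty(y_{2i-1}-y_{2i}-\ell_i).\tag{3.3}$$

The map $y\mapsto(y_r-y_{r+1})_r$ has norm at most $2$, so $f_\xi$ is normalized. Fix $\varepsilon=1/40$ and set

$$\omega_\xi=\eta^k\,2^{-\varepsilon(b+|a_0|+\dots+|a_k|)}\prod_{i=1}^kj_i^{-1-\varepsilon}.$$

The sum over each of $b$, $a_i$ and $j_i$ converges. We can therefore fix an absolute constant $\eta>0$ with $\sum_\xi\omega_\xi\le1$. Finally, let

$$V_\xi=\omega_\xi f_\xi(u_{N+1}^\xi),$$

where $\{u_n^\xi\}$ is the run on $f_\xi$ from $e_0$ with the given parameters. The functions $f_\xi$ and the weights $\omega_\xi$ do not depend on those parameters or on $N$.

**Lemma 3.5.** *Let $0=n_0<n_1<\dots<n_k<n_{k+1}=N+1$ with $k\ge1$, and put*

$$G_i=n_{i+1}-n_i,\qquad T_i=\sum_{n_i<s<n_{i+1}}\beta_sm_s(n_{i+1}-s).$$

*Let $A_0=1$, and suppose that real numbers $B,A_i,D_i$ satisfy*

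$$\begin{aligned}&1\le B\le\beta_{n_i},\qquad1\le A_i\le\beta_{n_i}^2m_{n_i}(G_i)&&(1\le i\le k),\\ &D_i\ge\max\{B,\,1+2T_i\}&&(0\le i\le k).\end{aligned}\tag{3.4}$$

*Then there is a code $\xi$ with this $k$ such that*

$$2^b\le B,\qquad2^{|a_i|}\le64A_iD_i,\qquad j_i\le5D_{i-1}/B,\tag{3.5}$$

*and, for an absolute constant $c_0>0$,*

$$V_\xi\ge c_0^k\,\frac{D_k^2}{D_0^{3+2\varepsilon}}\prod_{i=1}^k\frac{BA_i^{2-\varepsilon}}{D_i^{3+2\varepsilon}}.\tag{3.6}$$

*Proof.* Choose $b$ and $a_i$ so that

$$\frac B2<2^b\le B,\qquad\frac{A_i}{64D_i}<2^{a_i}\le\frac{A_i}{32D_i}.\tag{3.7}$$

This gives the first two bounds in (3.5). We will choose the $j_i$ one at a time.

Number the terms of (3.3) so that term $r$ involves $y_r-y_{r+1}$. Let $\varphi_i$ be the sum of terms $0,\dots,2i$. It involves only $j_1,\dots,j_i$, and $\varphi_k=f_\xi$. Write

$$\nabla\varphi_i=\frac14\sum_{r=0}^{2i}P_r\,(e_r-e_{r+1}),$$

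where $P_r\ge0$ is the derivative of the Huber function in term $r$.

Consider the run on $\varphi_i$ from $e_0$, listed in the order $z_1,w_1,z_2,\dots,w_N,z_{N+1}$. Along this list, define for $0\le r\le2i$

$$\begin{aligned}X_r(z_n)&=\frac14\sum_{s<n}\beta_sm_s(n-s)\big(P_r(z_s)+P_r(w_s)\big),\\ X_r(w_n)&=X_r(z_n)+\frac14\beta_nP_r(z_n).\end{aligned}\tag{3.8}$$

Put $X_{-1}=1$ and $X_r=0$ for $r>2i$. Each $X_r$ is nonnegative and nondecreasing along the list. By (3.2), the points of the list have coordinates $y_r=X_{r-1}-X_r$.

We arrange by induction that the run on $\varphi_i$ has two properties:

(a) $P_{2i}(z_s)=P_{2i}(w_s)=0$ for $1\le s\le n_i$;

(b) $X_{2i-1}(z_{n_{i+1}})\ge d_iD_i$.

For $i=0$, property (a) is empty and (b) follows from (3.7).

Suppose that both hold for $i$, and write $n=n_{i+1}$ and $X=X_{2i}(z_n)$. By (a) and $P_{2i}\le d_i$, we have $X\le d_iT_i/2$. So at $z_n$,

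$$y_{2i}-y_{2i+1}=X_{2i-1}(z_n)-2X\ge d_i(D_i-T_i)\ge\frac{d_i(D_i+1)}2\ge d_i.\tag{3.9}$$

In particular, $P_{2i}(z_n)=d_i$.

If $i<k$, let $j_{i+1}$ be the least positive integer for which $\ell_{i+1}\ge X$. Then

$$\ell_{i+1}\le X+\frac{\beta_nd_i}8,\qquad j_{i+1}\le1+\frac{8T_i}B\le\frac{5D_i}B.$$

At every point of the list up to and including $z_n$, we have $y_{2i+1}\le X\le\ell_{i+1}$ and $y_{2i+2}=y_{2i+3}=0$. The two additional terms of $\varphi_{i+1}$ have zero gradient at these points. Thus the runs on $\varphi_i$ and $\varphi_{i+1}$ agree up to and including $w_n$.

At $w_n$ we have $y_{2i+1}=X+\beta_nd_i/4$ and still $y_{2i+2}=y_{2i+3}=0$. This proves (a) for $i+1$, and it gives $P_{2i+1}(w_n)\ge\beta_nd_i/8$. By (3.8), (3.4) and (3.7), the run on $\varphi_{i+1}$ satisfies

$$X_{2i+1}(z_{n_{i+2}})\ge\frac{\beta_n^2m_n(G_{i+1})\,d_i}{32}\ge d_{i+1}D_{i+1}.$$

This is (b) for $i+1$. The induction is complete, and (3.5) holds.

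Now (3.9) with $i=k$ gives $f_\xi(u_{N+1}^\xi)\ge d_k^2D_k/8$. Using (3.5) for the weight and (3.7) for $d_k$, we obtain

$$\begin{aligned}V_\xi&\ge c_0^k\,B^{-\varepsilon}\prod_{i=0}^k(A_iD_i)^{-\varepsilon}\prod_{i=0}^{k-1}\Big(\frac B{D_i}\Big)^{1+\varepsilon}\cdot D_k\prod_{i=0}^k\frac{A_i^2}{D_i^2}\\ &=c_0^k\,B^{k+(k-1)\varepsilon}D_k^{2+\varepsilon}\prod_{i=0}^k\frac{A_i^{2-\varepsilon}}{D_i^{3+2\varepsilon}}.\end{aligned}$$

Since $B,D_k\ge1$ and $A_0=1$, this implies (3.6). □

It remains to find good indices $n_i$ when $T$ is large.

**Lemma 3.6.** *Assume (A1) or (A2). There are a constant $C_1\ge1$ depending only on $\kappa$, and a finite set $\Xi$ of codes depending only on $N$ and $\kappa$, such that for all $\beta_1,\dots,\beta_N\ge0$,*

$$T\le C_1\Lambda_N\qquad\text{or}\qquad\max_{\xi\in\Xi}V_\xi\ge\frac1{4\Lambda_N}.$$

*Proof.* Put $\rho=19/20$. Let $K\ge\kappa$ be a constant to be fixed below in terms of $\kappa$. Call the numbers $1,2,4,\dots$ *dyadic*. For $n\le N$, let $\nu_n$ be the least dyadic $\nu$ with

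$$\beta_n^2m_n(\nu)\le K^2\nu^{2\rho}\bar\nu.\tag{3.10}$$

It exists by (3.1). For every integer $G\ge1$, (3.1) and monotonicity give

$$m_n(G)\le\kappa\bar G,\qquad m_n(G)\le\kappa\max\{1,\bar G/\bar\nu_n\}\,m_n(\nu_n).$$

Multiplying these bounds and using (3.10), we get

$$\beta_nm_n(G)\le\kappa K\nu_n^\rho\sqrt{\bar G\max\{\bar G,\bar\nu_n\}}.\tag{3.11}$$

For dyadic $x$, let $E(x)=\{n\le N:\nu_n>x\}$. If $|E(\nu)|<N/\nu$ for every dyadic $\nu<x$, then

$$\sum_{n\le N,\ n\notin E(x)}\nu_n^\rho\le N+\sum_{\text{dyadic }\nu<x}(2\nu)^\rho\frac N\nu\le C_0N.\tag{3.12}$$

Here $C_0\geq 1$ is absolute, because $\rho<1$.

**Case 1.** Suppose that $|E(x)|<N/x$ for every dyadic $x$. Take the dyadic $x\in[N,2N)$. Then $E(x)$ is empty, so $\bar\nu_n\le2\bar N$ for all $n$. By (3.11) and (3.12), $T\le C_1\Lambda_N$ with $C_1=2\kappa KC_0$.

**Case 2.** Otherwise, let $x$ be the least dyadic number with $k:=|E(x)|\ge N/x$. Then $k\ge1$ and (3.12) holds. Also $x<2N$. Indeed, if $x\ge2N$, minimality would make $E(x')$ empty for the dyadic $x'\in[N,2N)$, although $E(x)\subset E(x')$.

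Apply the notation of Lemma 3.5 to $E(x)=\{n_1<\dots<n_k\}$, and put

$$\zeta_i=1+\frac1x\sum_{n_i<s<n_{i+1}}\nu_s^\rho\qquad(0\le i\le k).$$

Since $\nu_s\ge1$, we have $G_i\le\zeta_ix$. By (3.12),

$$\prod_{i=0}^k\zeta_i\le e^{C_0N/x}\le e^{C_0k}.\tag{3.13}$$

Let $\mu_0=\mu_k=\bar x$ and $\mu_i=\min\{\bar G_i,\bar x\}$ for $0<i<k$. We claim that (3.4) holds with

$$B=\frac{Kx^\rho}\kappa,\qquad A_i=\frac{K^2x^{2\rho}\mu_i}\kappa\quad(i\ge1),\qquad D_i=2\kappa K\zeta_i^2\,x\sqrt{\mu_i\bar x}.$$

Clearly $A_i\ge1$ and $D_i\ge B\ge1$. For $1\le i\le k$, the index $n_i$ violates (3.10) at $\nu=x$, that is,

$$\beta_{n_i}^2m_{n_i}(x)>K^2x^{2\rho}\bar x.\tag{3.14}$$

Together with $m_{n_i}(x)\le\kappa\bar x$, this gives $B\le\beta_{n_i}$.

Next we check the upper bound on $A_i$. If $G_i\ge x$, then $m_{n_i}(G_i)\ge m_{n_i}(x)$. The same holds for $i=k$, because $m_{n_k}$ has reached its final value at $G_k$. In the remaining case, (3.1) gives $m_{n_i}(G_i)\ge\mu_im_{n_i}(x)/(\kappa\bar x)$. In each case (3.14) yields $A_i\le\beta_{n_i}^2m_{n_i}(G_i)$.

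Finally, we have

$$\sqrt{\bar G_i\max\{\bar G_i,\bar x\}}\le\zeta_i\sqrt{\mu_i\bar x}.$$

This follows from $\bar G_i\le\mu_i$ when $G_i\le x$, and from $\bar G_i\le\zeta_i\bar x$ and $\mu_i=\bar x$ when $G_i>x$. The indices $s$ in $T_i$ have $\nu_s\le x$. So (3.11) with $G=G_i$ gives

$$T_i\le\kappa K(\zeta_i-1)\zeta_i\,x\sqrt{\mu_i\bar x}.$$

Hence $D_i\ge1+2T_i$, and the claim is proved.

We now estimate the factors in (3.6). The constants $c_1,c_2>0$ below depend on $\kappa$ but not on $K$. Since $1\le\mu_i\le\bar x\le x$ and $5\rho-9/2=1/4$,

$$\frac{BA_i^{2-\varepsilon}}{D_i^{3+2\varepsilon}}\ge c_1K^{2-4\varepsilon}\zeta_i^{-7}\,x^{5\rho-3-4\varepsilon}\,\frac{\mu_i^{1/2-2\varepsilon}}{\bar x^{\,3/2+\varepsilon}}\ge c_1K^{2-4\varepsilon}\zeta_i^{-7}x^{1/4-5\varepsilon}.$$

Similarly,

$$\frac{D_k^2}{D_0^{3+2\varepsilon}}\ge c_1K^{-1-2\varepsilon}\zeta_0^{-7}\,\frac{x^{-4\varepsilon}}{x\bar x}.$$

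Because $k\ge1$ and $\varepsilon=1/40$, we have $k(1/4-5\varepsilon)\ge4\varepsilon$ and $k(2-4\varepsilon)-1-2\varepsilon\ge k/2$. Therefore (3.6) and (3.13) give

$$V_\xi\ge\frac{(c_2\sqrt K)^k}{x\bar x}.$$

Fix $K=\max\{\kappa,c_2^{-2}\}$. Since $x<2N$, we obtain $V_\xi\ge1/(4\Lambda_N)$.

Moreover, $k\le N$, $x<2N$ and $\zeta_i\le1+C_0N$. So $B$, $A_i$ and $D_i$ are bounded in terms of $N$ and $\kappa$. By (3.5), only finitely many codes can occur, and we take these as $\Xi$. □

**Theorem 3.7.** *There is an absolute constant $c>0$ such that the following hold for all $L,R>0$, $N\ge1$ and $\vartheta\in[0,1]$.*

*(i) There are a convex function $f$ with an $L$-Lipschitz gradient on a finite-dimensional space, and a point $u_1$ within distance $R$ of a minimizer, such that every run of Algorithm 3.2 from $u_1$ with $g=0$ and (A1) satisfies*

$$\min_{1\le n\le N+1}F(u_n)-F^*\ge c\,LR^2\max\Big\{\frac{1-\vartheta}N,\frac1{N^2}\Big\}.$$

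*(ii) Let $t_n=\min\{(n+1)/2,\,M\}$ with $M=1/(1-\vartheta)$, and choose*

$$\beta_n=\beta\in(0,1/L],\qquad\alpha_n=0,\qquad\theta_1=0,\qquad\theta_n=\frac{t_{n-1}-1}{t_n}\quad(n\ge2).$$

*Then (A1) holds. For every problem (1.1) with a minimizer $v^*$ such that $\|u_1-v^*\|\le R$,*

$$F(u_{N+1})-F^*\le\frac{4R^2}\beta\max\Big\{\frac{1-\vartheta}N,\frac1{N^2}\Big\}.$$

*Proof.* (i) Take $C_1$ and $\Xi$ from Lemma 3.6. Since $\kappa=5$, the constant $C_1$ is absolute. Put $d=1/(4C_1\Lambda_N)$. Apply Lemma 2.2 to the functions $f_\xi$, $\xi\in\Xi$, with weights $\omega_\xi$ and starting points $e_0$, together with $h_d$ with weight $1$ and starting point $1$. This gives a normalized function $f$ in finite dimension and a point with $\|u_1\|^2\le2$. Neither depends on the parameter sequences.

If $T\le C_1\Lambda_N$, Lemma 3.4 gives $f(u_{N+1})\ge d/4$. Otherwise Lemma 3.6 gives $f(u_{N+1})\ge1/(4\Lambda_N)$. In both cases,

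$$f(u_{N+1})\ge\frac1{16C_1\Lambda_N}.$$

An earlier iterate $u_n$ is the final iterate of the run in which all parameters from index $n$ on are replaced by zero. So it satisfies the same bound.

Finally, replace $f$ by $v\mapsto(LR^2/2)f(\sqrt2\,v/R)$ and $u_1$ by $Ru_1/\sqrt2$. Runs on the new function with steps $\beta_n$ correspond to runs on the old one with steps $L\beta_n$. This proves (i).

(ii) We have $0\le\theta_n\le1-1/t_n\le\vartheta$. Fact 2.1 with $z=v=w_n$ gives $F(u_{n+1})\le F(w_n)$. Adding Fact 2.1 at $z_n$ and at $w_n$, we obtain

$$4\beta\,(F(u_{n+1})-F(v))\le\|z_n-v\|^2-\|u_{n+1}-v\|^2.\tag{3.15}$$

From here we use the standard energies for inertial methods [2, 3]. Put

$$Q_n=4\beta(F(u_n)-F^*),\qquad r_0=u_1-v^*,\qquad r_n=u_n+t_n(u_{n+1}-u_n)-v^*.$$

Take $v=(1-1/t_n)u_n+v^*/t_n$ in (3.15). Then $t_n(z_n-v)=r_{n-1}$ and $t_n(u_{n+1}-v)=r_n$. By convexity,

$$t_n^2Q_{n+1}+\|r_n\|^2\le(t_n^2-t_n)Q_n+\|r_{n-1}\|^2.\tag{3.16}$$

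For $n=1$ the term with $Q_1$ is absent, because $t_1=1$. For $n\ge2$ we have $t_n-1/2\le t_{n-1}$, so $t_n^2-t_n\le t_{n-1}^2$. It follows that

$$Q_{n+1}\le R^2/t_n^2,\qquad\|r_n\|\le R.\tag{3.17}$$

If $N<4M$, then $t_N\ge N/4$ and $Q_{N+1}\le16R^2/N^2$, as required.

Now let $N\ge4M$ and $n_*=\lceil2M\rceil$. For $n\ge n_*-1$ we have $t_n=M$. Summing (3.16) therefore gives

$$\sum_{n\ge n_*}Q_n\le R^2/M.\tag{3.18}$$

The vector $u_{n+1}-v^*$ is a convex combination of $u_n-v^*$ and $r_n$. Hence $\|u_n-v^*\|\le R$ and $\|u_{n+1}-u_n\|\le2R/t_n$ for all $n\geq 1$. Put $W_n=Q_n+\|u_n-u_{n-1}\|^2$. Then $W_{n_*}\le5R^2/M^2$ by (3.17). For $n\ge2$, (3.15) with $v=u_n$ gives

$$W_{n+1}\le Q_n+\theta_n^2\|u_n-u_{n-1}\|^2\le(1-\vartheta)Q_n+\vartheta W_n\le W_n.$$

Summing from $n_*$ to $N$ and using (3.18), we get

$$(N-n_*+1)W_{N+1}\le\sum_{n=n_*}^NW_{n+1}\le\sum_{n=n_*}^NQ_n+MW_{n_*}\le\frac{6R^2}M.$$

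Since $N-n_*+1\ge N/2$, we conclude that $Q_{N+1}\le12R^2/(MN)$. This proves (ii). □

**Remark 3.8.** If $\delta=\gamma/L$, the first trial step always passes (1.3). With $\gamma=1/5$ and the inertial parameters of part (ii), the linesearch of [10] thus attains the optimal order.

## 4. Applications

### 4.1. Summable inertial parameters

The convergence theorem of [10] assumes (A2), and the parameters in its experiments satisfy (A2). Under this condition individual inertial parameters may exceed $1$.

**Theorem 4.1.** *For every $\Theta\ge0$ there is $c_\Theta>0$ with the following property. For all $L,R>0$ and $N\ge1$, there is a finite-dimensional problem (1.1) with $g=0$, and a point $u_1$ within distance $R$ of a minimizer, such that every run of Algorithm 3.2 from $u_1$ with (A2) satisfies*

$$\min_{1\le n\le N+1}F(u_n)-F^*\ge c_\Theta\frac{LR^2}N.$$

*Conversely, $\beta_n=1/L$ and $\theta_n=\alpha_n=0$ give $F(u_{N+1})-F^*\le4LR^2/N$ on every problem (1.1) with initial distance at most $R$.*

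*Proof.* Repeat the proof of Theorem 3.7(i) with $M=1$ and $\kappa=e^\Theta$. Then $\Lambda_N=N$, and $C_1$ depends only on $\Theta$. The converse is Theorem 3.7(ii) with $\vartheta=0$. □

### 4.2. One problem for all iteration counts

The functions above depend on $N$. This leaves room for a faster rate with a constant depending on the problem. The next theorem excludes any polynomial gain of that kind.

**Theorem 4.2.** *There are a normalized function $f$ on $\ell^2$ and a point $u_1$ such that every run of Algorithm 3.2 from $u_1$, with $g=0$ and (A1) or (A2), satisfies*

$$f(u_{N+1})\ge\frac c{\Lambda_N\log^2(N+1)}\qquad\text{for all }N\ge1.$$

*The constant $c>0$ is absolute under (A1) and depends only on $\Theta$ under (A2). The function and the starting point do not depend on $\vartheta$ or $\Theta$.*

*Proof.* Apply Lemma 2.2 to all the functions $f_\xi$, with weights $\omega_\xi$ and starting points $e_0$, and to the functions $h_{2^{-j}}$, $j\ge2$, with weights $j^{-2}$ and starting points $1$.

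Fix $N$. If $T>C_1\Lambda_N$, Lemma 3.6 gives $f(u_{N+1})\ge1/(4\Lambda_N)$. Otherwise let $j$ be the least integer with $2^j\ge4C_1\Lambda_N$. Then $j\ge2$, and Lemma 3.4 gives

$$f(u_{N+1})\ge\frac{2^{-j}}{4j^2}\ge\frac1{32C_1\Lambda_Nj^2}.$$

Since $j\le\log_2(8C_1N^2)$, the result follows. □

Some loss relative to Theorem 3.7 is unavoidable here. On each fixed problem, the constant step $1/L$ without inertia gives the error $o(1/N)$ [14].

### 4.3. The role of the hypotheses

The equality of the two step sizes is essential. If they may differ, (1.2) without inertia is the ordinary FB method. Silver step sizes then give the error $O(N^{-\log_2(1+\sqrt2)})$ for a prescribed $N$ [1, 5], in particular on the function of Theorem 4.2.

Nonquadratic functions are also essential. Let $g=0$, let $f$ be quadratic with Hessian $0\le A\le LI$, and take no inertia. Following the classical use of Chebyshev polynomials [16], define the polynomial $P$ of degree $N$ by

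$$P(\sin^2\phi)=\frac{\sin((2N+1)\phi)}{(2N+1)\sin\phi}.$$

Then $P(0)=1$, and on $[0,1]$ we have $|P(t)|\le1$ and $tP(t)^2\le(2N+1)^{-2}$. Choose $L\beta_1,\dots,L\beta_N$ to be the reciprocals of its roots $\sin^2(n\pi/(2N+1))$. This gives $u_{N+1}-v^*=P(A/L)^2(u_1-v^*)$, and hence

$$F(u_{N+1})-F^*\le\frac{LR^2}{2(2N+1)^2}.$$

So repeated long steps do accelerate unregularized least squares, and tests on such problems cannot reveal the obstruction in Theorem 3.7.

## 5. Conclusions

We determined, up to absolute constants, the best worst-case error of the two-step double inertial FB algorithm with nonnegative parameters and $\theta_n+\alpha_n\le\vartheta\le1$. It is $LR^2\max\{(1-\vartheta)/N,\,1/N^2\}$, even when the parameters are chosen with full knowledge of the problem. With summable inertia, no linesearch improves the worst-case order $1/N$. The hard functions have large dimension, and the proof uses the signs of the parameters. We leave open the cases of fixed dimension, negative parameters and strongly convex objectives.
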